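\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}
\title{\LARGE Capacity and Delay of Robotic Message Ferrying at Finite Velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ robots of speed $v$ that ferry data between $K$ static source--sink pairs in a planar region of diameter $d$, each packet riding on a single robot. Coarse-grained backpressure with epochs of length $T$ is known to serve a fraction $1-d/(vT)$ of the capacity region. We give a centralized algorithm that keeps the same epochs, chooses how much each robot transfers, and serves the whole region for every fixed $v$ and $T$ without knowing the arrival rates. For time-varying rates of load at most $1-\epsilon$, it delivers every packet in time $O(\epsilon^{-1}[KT/N+(d/v)(1+K^{1/2}N^{-3/4})])$. No epoch-based schedule has a better worst-case order on a large randomly paired grid, provided that $\epsilon\le 1/10$, the link rate halves within a quarter of the grid spacing, and $N\le K$ or $T\le d/v$. For constant rates and robots that are not tied to epochs, we also bound from both sides the number of robots needed to meet a deadline $D\ge 2d/v$. The bounds give the overhead due to travel as an explicit optimal-transport formula. It is asymptotically exact when the radio range is small compared with the node spacing, the traffic travels a distance of order $d$ on average, and the overhead is large compared with $K^{2/3}$.
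\end{abstract}

\section{Introduction}

Grossglauser and Tse~\cite{gt} showed that mobile relays let a wireless network buy throughput with delay. When the relays are robots, the designer controls the terms of this exchange. Wang, Gasparri and Krishnamachari~\cite{wgk} considered $N$ robots serving $K$ static pairs and identified the capacity region $\mathbf{\Lambda}$. Their main theorem states that coarse-grained backpressure message ferrying (CBMF) stabilizes the inner region $(1-d/(vT))\mathbf{\Lambda}$. They asked how to support all of $\mathbf{\Lambda}$ without giving up delay efficiency. The journal version~\cite{wgk17} adapts the epoch length heuristically, and a fine-grained variant is throughput-optimal for one flow and one robot~\cite{gk}.

Travel is a form of switching overhead. General methods recover full throughput under such overhead~\cite{ab,cbwm}, also in multi-hop networks~\cite{wltj}. For a server that attends one queue at a time, delay of order $1/\epsilon$ at load $1-\epsilon$ is attained with deterministic arrivals~\cite{pk} and nearly attained with random ones~\cite{hhl}. These results do not say how the best delay of a ferrying network depends on its size and geometry, or which rates it can carry under a deadline.

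This paper treats both questions. Theorem~\ref{thm:fleet} gives a formula for the number of robots needed to meet a deadline when motion is not tied to epochs. Its leading constant is exact for short-range radios in the large-network regime of Remark~\ref{rem:sharp}. Theorem~\ref{thm:online} replaces the inner region of~\cite{wgk} by all of $\mathbf{\Lambda}$, for schedulers that may limit the amount transferred. It allows unknown, bursty traffic and bounds the delay of every packet. Theorem~\ref{thm:lower} shows that, for well-separated randomly paired nodes at high load, this bound has the right order in $\epsilon,K,N,d/v$ and $T$ simultaneously, as long as $N\le K$ or $T\le d/v$. The closest results on the geometric side come from vehicle routing~\cite{wsd,tpf}, and we compare with them in Section~\ref{sec:compare}.

\section{Problem Formulation}

Flow $i\in\{1,\dots,K\}$ runs from $src(i)$ to $sink(i)$, which are at distance $d_i$. The $2K$ nodes are distinct points of the plane. Their largest mutual distance is $d$ and their smallest is $\delta$, so they lie in a square of side $d$. A link of length $x$ has rate at most $R(x)$, where $R$ is nonincreasing. We choose units in which $v=1$ and $R(0)=1$. Distances and amounts of data are then both measured as times.

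In a \emph{schedule}, robots move at speed at most $1$. At any moment a robot exchanges data with at most one node, and a node with at most one robot. Data goes from its source to one robot and from that robot to its sink. Queues start empty, and \emph{delay} is the time from arrival to delivery.

An \emph{epoch schedule} also obeys the matching rule of~\cite{wgk}. Here $N\le 2K$, and the robots start in the convex hull of the nodes. At each multiple of $T$ they are matched to distinct nodes. For the next $T$ time units each robot heads straight for its node, stops there, and talks to no other.

We depart from~\cite{wgk} in two ways. Time and data are continuous. Also, a robot may transfer less than its link permits, whereas in~\cite{wgk} it takes whatever is available.

For a nonnegative vector $a$ indexed by flows, let
\begin{equation}
\|a\|=\max\Big\{\max_i a_i,\ \frac{2}{N}\sum_i a_i\Big\}.
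\end{equation}
We call $\|\lambda\|$ the \emph{load} of a rate vector $\lambda$. The capacity region found in~\cite{wgk} is $\mathbf{\Lambda}=\{\lambda\ge0:\|\lambda\|<1\}$. For constant rates we write $S=\sum_i\lambda_i$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

To describe the radio range, fix a radius $r\in[0,\delta/2)$ and put
\begin{equation}
\kappa=2r/\delta,\qquad \theta=\sup_{x>r}R(x).
\end{equation}
Our lower bounds need $\theta<1$. They allow transmission on the move and full knowledge of the traffic. Our upper bounds transmit only at distance zero, so they hold for every $R$.

\section{Capacity Analysis under a Deadline}

In this section the rates are constant, with $0<\lambda_i\le1$. Let $N^*(\lambda,D)$ be the least number of robots for which some schedule, from starting positions of its choice, keeps every delay at most $D$. The rates that $N$ robots can carry under deadline $D$ are those with $N^*(\lambda,D)\le N$.

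Loading and unloading alone occupy $2S$ robots. To describe the rest, let $D\ge2d$ and define
\begin{equation}
\nu_i=\frac{\lambda_i}{D-d_i},\qquad
\Phi(\lambda,D)=\sum_i\nu_id_i+W(\nu).
\end{equation}
Here $W(\nu)$ is the least cost of moving masses $\nu_i$ placed at the sinks onto masses $\nu_i$ placed at the sources, at unit cost per unit of mass and distance. One may read $\nu_i$ as a frequency of loaded trips and $W(\nu)$ as the cost of returning empty. Kantorovich--Rubinstein duality~\cite{villani} states that
\begin{equation}\label{eq:dual}
W(\nu)=\max_f\sum_i\nu_i\big[f(sink(i))-f(src(i))\big],
\end{equation}
where $f$ ranges over the $1$-Lipschitz functions on the nodes.

We shall compare $N^*$ with $2S+\Phi$. The first two lemmas construct schedules, using the strip method~\cite{few} and McNaughton's wrap-around rule~\cite{mcn}.

\begin{lemma}\label{lem:strip}
For every $w>0$, any $k$ points in a square of side $\ell$ lie on a path of length at most $\ell^2/w+2\ell+kw$.
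\end{lemma}
\begin{IEEEproof}
Cut the square into $\lceil \ell/w\rceil$ equal strips and follow their midlines in alternating directions. This has length at most $\ell^2/w+2\ell$. A detour to a point and back adds at most $w$.
\end{IEEEproof}

A \emph{visit} is a time interval in which a robot heads straight for one node and, once there, transfers a prescribed amount. A \emph{timetable} is a list of visits in which no two visits by the same robot, or to the same node, overlap. If $T>0$, visits must begin and end at multiples of $T$. The value $T=0$ means that there is no such restriction.

\begin{lemma}\label{lem:pack}
Let $k$ flows have their sources in one square of side $\ell$ and their sinks in a square of the same side. Let $0\le b_i\le h$ and $\sum_i b_i\le nh$, where $n\ge1$ is an integer. The amounts $b_i$ can be shared among $n$ robots so that there is a timetable for loading the shares, and one for unloading them, each of duration at most
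\begin{equation}\label{eq:pack}
h+\Big(\frac kn+3\Big)T+\ell\Big(72+18\frac{\sqrt k}{n^{3/4}}\Big).
\end{equation}
The robots may be anywhere in the relevant square at the start and after any gap between visits.
\end{lemma}
\begin{IEEEproof}
Any node is reached from within its square in time $2\ell$. If $n\ge k$, give each flow its own robot. Otherwise put
\[
g=\frac{\sqrt k}{n^{3/4}},\quad w=\frac{\ell n^{1/4}}{\sqrt k},\quad
q=\lceil n^{1/4}\rceil,\quad u=\ell(g+4).
\]
Cut both squares into $q\times q$ cells, and group the flows into \emph{classes} by their pair of source cell and sink cell. There are at most $q^4\le16n$ classes. We have $(\ell/q)^2/w\le\ell g$. So by Lemma~\ref{lem:strip}, a robot starting anywhere in the square can load, or unload, any subset $I$ of one class in time
\begin{equation}\label{eq:class}
u+\sum_{i\in I}(b_i+w+T).
\end{equation}
The terms $T$ pay for rounding up the visits.

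Lay the classes along a line. Each consists of a header of length $u$, followed by a block of length $b_i+w+T$ for each of its flows. Since $kw/n=\ell g$, all of this is covered by $n$ consecutive segments of length
\[
h'=h+\ell g+kT/n+16u .
\]
Robot $j$ takes segment $j$. No block is longer than $h'$, so a block is cut at most once. When it is cut, we share $b_i$ in proportion to the two parts.

From time $0$, a robot first serves the block cut at the left end of its segment, if there is one. It then serves its uncut blocks, class by class. It serves the block cut at the right end last. Every class with an uncut block in the segment, except possibly the first, has its header in the segment. The visit for a cut block takes at most its share plus $2\ell+T$. Hence, by~\eqref{eq:class}, the robot's visits last at most $h'+u+4\ell+2T$ in total. Let $E$ be this number, rounded up to a multiple of $T$ if $T>0$. Postpone the visit for the block cut at the right end so that it finishes at time $E$.

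Only a cut flow is visited twice. One of its visits starts at $0$ and the other ends at $E$. Their durations sum to at most $h+4\ell+2T\le E$, so they do not overlap. The same argument applies to the sinks, with the same shares. Finally, $E\le h'+u+4\ell+3T$, which equals~\eqref{eq:pack}.
\end{IEEEproof}

The next two lemmas constrain every schedule. Draw the closed disc of radius $r$ around each node. These discs are disjoint. A transfer is \emph{near} if the robot is in the disc of the node concerned, and \emph{far} otherwise. Data is near if both of its transfers are near.

A \emph{leg} is a time interval in which a robot passes from one disc to a different one while outside all discs. Its \emph{length} is the distance between the two nodes, and its duration is at least $1-\kappa$ times its length. Successive legs of a robot form a polygonal path. The legs ridden by near data of flow $i$ form a path from $src(i)$ to $sink(i)$.

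\begin{lemma}\label{lem:budget}
Suppose that the total backlog at time $t$ is $o(t)$, and let $s=N-2S$. Up to time $t$, far transfers have volume at most $\theta st/(1-\theta)+o(t)$, and completed legs have total length at most $st/((1-\theta)(1-\kappa))+o(t)$.
\end{lemma}
\begin{IEEEproof}
Let $X$ be the total robot time in $[0,t]$ that is not spent on near transfers. Far transfers have volume at most $\theta X$. All but $o(t)$ of the data has been transferred twice, so
\[
2St-o(t)\le (Nt-X)+\theta X .
\]
Thus $X\le st/(1-\theta)+o(t)$. All time on legs is counted in $X$, so their total length is at most $X/(1-\kappa)$.
\end{IEEEproof}

Buffers are unlimited, but a deadline limits the cargo, whatever the order of loading and unloading.

\begin{lemma}\label{lem:cargo}
Fix a leg and any $D>0$. Let $\mathcal C$ be the near data on board whose delay is at most $D$, and let $V$ be its volume. If $\mathcal C$ contains data of flow $i$, then $V\le D-(1-\kappa)d_i$.
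\end{lemma}
\begin{IEEEproof}
For a particle $\zeta\in\mathcal C$, let $x(\zeta)$ be the volume of $\mathcal C$ loaded after it, and $y(\zeta)$ the volume of $\mathcal C$ unloaded before it. These transfers take time at least $x(\zeta)+y(\zeta)$. They occur outside legs and while $\zeta$ is on board.

Fix a particle $\xi\in\mathcal C$ of flow $i$. Let $\mathcal Q$ consist of the particles of $\mathcal C$ that are loaded no later and unloaded no earlier than $\xi$. Each of them rides all the legs that $\xi$ rides, which takes time at least $(1-\kappa)d_i$. So it suffices to find $\zeta\in\mathcal Q$ with $x(\zeta)+y(\zeta)\ge V$.

If $\xi$ itself does not qualify, then $\mathcal Q$ has volume $V'\ge V-x(\xi)-y(\xi)>0$. For $\zeta\in\mathcal Q$, the difference $x(\zeta)-x(\xi)$ is at least the volume of $\mathcal Q$ loaded after $\zeta$. That volume has mean $V'/2$ over $\mathcal Q$. The same reasoning applies to $y$. Hence the mean of $x+y$ over $\mathcal Q$ is at least $x(\xi)+y(\xi)+V'\ge V$.
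\end{IEEEproof}

We can now bound the size of the fleet.

\begin{theorem}\label{thm:fleet}
Let $0<\lambda_i\le1$, $D\ge2d$ and $U=Sd/D$. For every placement of the nodes,
\begin{equation}\label{eq:upper}
N^*\le 2S+\Phi+O\big(U^{8/11}K^{2/11}+K^{2/3}\big).
\end{equation}
If $\theta<1$, then also
\begin{equation}\label{eq:converse}
N^*\ge 2S+\frac{\Phi}{\beta},\qquad
\beta=\frac{1}{1-\theta}\Big(\frac{1+\kappa}{1-\kappa}+2\theta\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
\emph{Lower bound.} Take a schedule with $N=2S+s$ robots that meets the deadline. On a given leg, let $V_i$ be the volume of near data of flow $i$ on board, and put $\omega=\sum_iV_i/(D-d_i)$. Since $d_i\le D-d_i$, Lemma~\ref{lem:cargo} gives $\sum_jV_j\le(1+\kappa)(D-d_i)$ whenever $V_i>0$. Therefore $\omega\le1+\kappa$.

Let $f$ attain the maximum in~\eqref{eq:dual}. If the leg has length $e$ and $f$ changes by $\Delta f$ along it, then $e+\Delta f\ge0$, and so
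\begin{equation}\label{eq:leg}
\omega\,(e+\Delta f)\le(1+\kappa)(e+\Delta f).
\end{equation}
Sum~\eqref{eq:leg} over the legs completed by time $t$. On the right, the terms $\Delta f$ telescope to at most $d$ per robot. On the left, every particle contributes a nonnegative amount, and a delivered unit of near data of flow $i$ contributes at least
\[
\pi_i=\frac{d_i+f(sink(i))-f(src(i))}{D-d_i}\in[0,2].
\]
Note that $\sum_i\lambda_i\pi_i=\Phi$. Divide by $t$, let $t\to\infty$, and apply both parts of Lemma~\ref{lem:budget}:
\[
\Phi-\frac{2\theta s}{1-\theta}\le\frac{(1+\kappa)s}{(1-\theta)(1-\kappa)} .
\]
This is~\eqref{eq:converse}.

\emph{Upper bound: lanes.} Fix an integer $z\ge90$, and put
\[
p=\frac Dz,\qquad \ell=\frac d{z^2},\qquad
\alpha=\frac{90\ell}{p}=\frac{90d}{zD}\le\frac12 .
\]
Cut the square containing the nodes into cells of side $\ell$. Group the flows into $J\le z^8$ nonempty classes by source cell and sink cell. Let class $c$ have $k_c$ flows and total rate $S_c$, and let $e_c$ be the distance between the centers of its two cells.

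A \emph{lane} is a pair of imaginary robots: a collector in the source cell and a distributor in the sink cell. Both act with period $p$. A flow with $\lambda_i>1-\alpha$ gets a lane of its own, which sits at its two nodes and transfers $\lambda_ip$ per period. Suppose that the other flows of the class have total rate $S_c'>0$. Apply Lemma~\ref{lem:pack} to them with $T=0$, $b_i=\lambda_ip$, $h=(1-\alpha)p$ and
\[
n=\big\lceil\max\{S_c'/(1-\alpha),\,k_c^{2/3}\}\big\rceil .
\]
The timetables last at most $h+90\ell=p$. Let each imaginary robot rest between visits and start at the node of its last visit. Repeating the timetables then gives $n$ periodic lanes. In each period the collectors take the data that arrived in the previous period, with dummy data standing in for arrivals before time $0$. The total number $n_c$ of lanes in the class satisfies
\begin{equation}\label{eq:lanes}
S_c\le n_c\le(1+2\alpha)S_c+2k_c^{2/3}.
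\end{equation}

\emph{Trips.} Let $B_c$ be the largest multiple of $p$ not exceeding $D-e_c-2\ell-3p$. For a flow $i$ of the class we have $|e_c-d_i|\le2\ell$ and $D-d_i\ge D/2$. Since $4\ell+4p\le5D/z$,
\begin{equation}\label{eq:dwell}
(1-10/z)(D-d_i)\le B_c\le D-d_i .
\end{equation}
On a \emph{trip}, a real robot plays the collector of a lane for time $B_c$. It then takes time $e_c+2\ell$ to reach the distributor of that lane, and plays the distributor for time $B_c$. In lane $j\in\{0,\dots,n_c-1\}$, collection stints begin at the times $jB_c/n_c+B_c\mathbb Z$. Each imaginary robot is thus played by one real robot at a time, so there are no conflicts at nodes. The trips of the class are evenly spaced, with frequency $\mu_c=n_c/B_c$.

In any interval of length $p$, the collector and the distributor of a lane each transfer exactly that lane's share of every flow. So the data loaded in the $m$th such interval of a collection stint can be unloaded in the $m$th interval of the following distribution stint. Data waits at most $2p$ at its source and at most $B_c+e_c+2\ell+p$ on board. The deadline is met.

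\emph{Empty robots.} Extend each trip by time $\ell$ at both ends, so that it runs from center to center and lasts $2B_c+e_c+4\ell$. Consider the transportation problem in which each class supplies $\mu_c$ at its sink center and demands $\mu_c$ at its source center. Let $W'$ be its optimal cost. A basic optimal solution has at most $2J$ positive entries. For each entry between distinct centers, send evenly spaced empty robots at the frequency it specifies.

We now have at most $3J$ periodic streams of robots, and at each center the incoming and outgoing frequencies balance. Start all streams at time $-D$, so that every collector is staffed from time $0$. The positions at time $0$ serve as starting positions. In its first $t$ time units, a stream of frequency $\mu$ and duration $\tau$ has at most $\mu t+1$ departures and at least $\mu(t-\tau)-1$ arrivals. A center therefore never runs short if it is stocked with the integer part of $\sum_{\rm in}(\mu\tau+1)+\sum_{\rm out}1$ robots. Summing over the centers,
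\begin{equation}\label{eq:count}
N^*\le 2\sum_cn_c+\sum_c\mu_c(e_c+4\ell)+W'+6J .
\end{equation}

\emph{Counting.} Let $Y=U/z+\sum_ck_c^{2/3}$. Then $J\le Y$, and~\eqref{eq:lanes} gives $\sum_cn_c\le S+O(Y)$. Put $\bar\nu_c=\sum_{i\in c}\nu_i\le2S_c/D$. By~\eqref{eq:lanes} and~\eqref{eq:dwell},
\[
0\le\mu_c-\bar\nu_c=O\big((S_c/z+k_c^{2/3})/D\big).
\]
Sending this excess from source center to sink center and straight back costs $O(d)$ per unit, hence $O(Y)$ in all. For the remaining mass, replacing nodes by centers changes each distance by at most $2\ell$, and $\ell\sum_i\nu_i\le2U/z^2$. Consequently
\[
\sum_c\mu_c(e_c+4\ell)+W'\le\sum_i\nu_id_i+W(\nu)+O(Y),
\]
and~\eqref{eq:count} gives $N^*\le2S+\Phi+O(Y)$. By concavity, $\sum_ck_c^{2/3}\le J^{1/3}K^{2/3}\le z^{8/3}K^{2/3}$. The choice $z=\max\{90,\lceil(U/K^{2/3})^{3/11}\rceil\}$ yields~\eqref{eq:upper}.
\end{IEEEproof}

\begin{remark}\label{rem:sharp}
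Consider a sequence of networks in which $\kappa,\theta\to0$, the mean distance $\sum_i\lambda_id_i/S$ is at least a fixed fraction of $d$, and $U/K^{2/3}\to\infty$. Then $\Phi$ is of order $U$, and
\[
N^*(\lambda,D)-2S=(1+o(1))\,\Phi(\lambda,D).
\]
For instance, if $S$ is proportional to $K$ and $D$ to $d$, then $\Phi$ is of order $K$ and the error term in~\eqref{eq:upper} is $O(K^{10/11})$.
\end{remark}

\subsection{An Example}

Place the nodes in two clusters of diameter $o(d)$, in the regime of Remark~\ref{rem:sharp}. If all flows run in the same direction, every loaded trip needs an empty return, and $\Phi\sim2Sd/(D-d)$. If the traffic is split equally between the two directions, then $W(\nu)$ is negligible and $\Phi\sim Sd/(D-d)$. At $D=2d$ the first network needs about $4S$ robots and the second about $3S$. Neither $\mathbf{\Lambda}$ nor the inner region of~\cite{wgk} tells these networks apart.

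\subsection{Relation to Vehicle Routing}\label{sec:compare}

Two ingredients above have close precedents.
\begin{itemize}
\item Treleaven, Pavone and Frazzoli~\cite{tpf} showed that the stability of unit-capacity vehicles is governed by the mean trip length plus a Wasserstein distance. The form of $\Phi$ is theirs. A ferry has no given capacity and may mix many flows. What is added here is that a deadline acts as the flow-dependent capacity $D-d_i$, and that this capacity can be attained although a node serves only one robot at a time.
\item Waisanen, Shah and Dahleh~\cite{wsd} grouped messages by pairs of cells. For Poisson messages with independent uniform endpoints they obtained delay proportional to $N^{-3/2}$, with lower bounds for a class of separable policies. The exponent $3/4$ in Lemma~\ref{lem:pack} has the same origin. Here the flows persist, the upper bounds cover every placement, and the lower bound on travel in Section~\ref{sec:lower} covers every schedule.
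\end{itemize}

\section{Coarse-Grained Two-Team Control}

The schedule of Theorem~\ref{thm:fleet} uses the rates and ignores epochs. We now return to epoch schedules with a fixed $T>0$, and let the traffic be unknown and time-varying. Call the traffic \emph{$(\epsilon,\sigma)$-admissible}, for $0<\epsilon\le1$ and $\sigma\ge0$, if the vector $a$ of arrivals in any interval of length $t$ satisfies
\begin{equation}\label{eq:adm}
\|a\|\le(1-\epsilon)t+\sigma .
\end{equation}
Every constant $\lambda\in\mathbf{\Lambda}$ qualifies, with $\epsilon=1-\|\lambda\|$ and $\sigma=0$.

Like the batch policies of~\cite{ab}, our algorithm clears in each frame the data that arrived during the previous one. We call it two-team message ferrying (TTMF). Team~1 has $n_1=\lceil N/2\rceil$ robots and team~2 has $n_2=\lfloor N/2\rfloor$. Each frame proceeds as follows.
\begin{itemize}
\item Read the vector $a$ of source backlogs, and put $h=\|a\|/2$.
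\item Lay intervals of lengths $a_1,\dots,a_K$ end to end in $[0,Nh]$, and cut this range into $N$ segments of length $h$. Let $b^1_i$ and $b^2_i$ be the amounts of interval $i$ in the odd and the even segments.
\item For each nonempty team $j$, apply Lemma~\ref{lem:pack} to $b^j$ with $k=K$, $n=n_j$ and $\ell=d$, using one square that contains all nodes.
\item In the first phase, team~1 loads $b^1$ while team~2 unloads its cargo from the previous frame. In the second phase, team~2 loads $b^2$ while team~1 unloads. A phase ends when both of its timetables have ended. Sources release their oldest data first.
\item In every epoch, match the robots that have no visit to distinct unvisited nodes, and keep them silent.
\end{itemize}
TTMF uses neither $\epsilon$ nor $\sigma$, and it reads the queues once per frame. Define
\begin{equation}
H=\frac{KT}{N}+d\Big(1+\frac{\sqrt K}{N^{3/4}}\Big).
\end{equation}

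\begin{theorem}\label{thm:online}
For every placement, every $T>0$ and every $1\le N\le2K$, TTMF is an epoch schedule. Under $(\epsilon,\sigma)$-admissible traffic it delivers all data with delay at most $3(\sigma+144H)/\epsilon$. In particular, it keeps all queues bounded for every $\lambda\in\mathbf{\Lambda}$.
\end{theorem}
\begin{IEEEproof}
The intervals fit in $[0,Nh]$ by the definition of $\|a\|$. Each has length at most $2h$, so it meets the odd segments in measure at most $h$, and likewise the even ones. Thus $b_i^j\le h$ and $\sum_ib_i^j\le n_jh$, as Lemma~\ref{lem:pack} requires.

Within a phase, one team visits only sources and the other only sinks, so no node has two visitors. Since $N\le2K$, there are enough unvisited nodes for the silent robots. Robots move only toward nodes, so they stay in the convex hull and hence in the square. TTMF is therefore an epoch schedule, and all its timetables can be carried out.

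A nonempty team has at least $N/3$ robots, and $3\le6K/N$. So~\eqref{eq:pack} is at most $h+72H$. Let $F_m$ be the length of frame $m\ge1$ and $h_m$ its value of $h$, with $F_{-1}=F_0=h_0=0$. Adding the two phases,
\[
F_m\le\max\{h_m,h_{m-1}\}+h_m+144H .
\]
The backlog read in frame $m$ consists of the arrivals of frame $m-1$, so~\eqref{eq:adm} gives $2h_m\le(1-\epsilon)F_{m-1}+\sigma$. Hence
\[
F_m\le(1-\epsilon)\max\{F_{m-1},F_{m-2}\}+\sigma+144H .
\]
By induction, $F_m\le F:=(\sigma+144H)/\epsilon$ for all $m$. Data that arrives in frame $m-1$ is loaded in frame $m$ and delivered by the end of frame $m+1$. Its delay is at most $3F$. By~\eqref{eq:adm}, the total backlog never exceeds $N(3F+\sigma)/2$.
\end{IEEEproof}

\begin{remark}
The guarantee for CBMF needs $T>d/\epsilon$ at load $1-\epsilon$, and it is empty when $T\le d$. Theorem~\ref{thm:online} places no condition on $T$. If $N$ is proportional to $K$, the delay is of order at most $(\sigma+T+d)/\epsilon$, whatever the size of the network. The travel term of $H$ is already $O(d)$ when $N\ge K^{2/3}$.
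\end{remark}

\section{Delay Analysis for Randomly Paired Nodes}\label{sec:lower}

We now show that each term of $H$ is needed. Take the first $2K$ points, row by row, of a square grid with spacing $\delta$ and $\lceil\sqrt{2K}\rceil$ columns. Assign the $2K$ labels $src(i),sink(i)$ to them uniformly at random. We call this the \emph{random grid}. Its diameter satisfies $d\le2\sqrt K\delta$.

\begin{lemma}\label{lem:random}
With probability tending to $1$ as $K\to\infty$, the random grid has both of the following properties.
\begin{itemize}
\item[(a)] At most $K/8$ flows have $d_i<\sqrt K\delta/100$.
\item[(b)] For every integer $m\ge K^{1/3}/8$, every path through both endpoints of $m$ flows has length at least $m^{3/4}K^{1/4}\delta/20$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Take $\delta=1$ and $K$ large. For (a), fix $\lceil K/8\rceil$ flows and reveal their endpoints in turn. Each sink has at least $K$ free positions, of which at most $9\cdot10^{-4}K$ are within $\sqrt K/100$ of its source. By a union bound, (a) fails with probability at most $2^K(9\cdot10^{-4})^{K/8}\le0.84^K$.

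For (b), put $L=m^{3/4}K^{1/4}/20$. We count the sets of $2m$ nodes that lie on a path of length at most $L$. There are none unless $L\ge m$. Such a set is described by its first node and fewer than $4m$ integer coordinate increments, whose absolute values sum to at most $2L$. So the number of sets is at most
\[
2K\,2^{4m}\binom{\lfloor2L\rfloor+4m}{4m}\le2K\Big(\frac{3\mathrm eL}{m}\Big)^{4m}.
\]
A given set consists of the endpoints of $m$ flows with probability
\[
\binom Km\Big/\binom{2K}{2m}\le\binom Km^{-1}\le\Big(\frac mK\Big)^m .
\]
The product of these bounds is $2K(3\mathrm e/20)^{4m}\le2K\cdot16^{-m}$. Its sum over $m\ge K^{1/3}/8$ tends to $0$.
\end{IEEEproof}

The \emph{mean delay} of a schedule is the upper limit, as $t\to\infty$, of the average delay of the data arriving in $[0,t]$.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le1/10$.
\begin{itemize}
\item[(i)] Suppose that the grid has properties (a) and (b), that $R(\delta/4)\le1/2$, and that $N\le2K$. For equal constant rates of load $1-\epsilon$, every schedule has mean delay
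\[
\Omega\Big(\frac d\epsilon\Big(1+\frac{\sqrt K}{N^{3/4}}\Big)\Big).
\]
\item[(ii)] Suppose that $K\ge2$ and $N\le K$. For any placement and any $R$, there are constant rates of load $1-\epsilon$ for which every epoch schedule has worst-case delay at least $KT/(12\epsilon N)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(i) Here $S=(1-\epsilon)N/2$, $\lambda_i=S/K$ and $s=\epsilon N$. We may assume that the mean delay is finite. A backlog $b$ contributes at least $b^2/(2N)$ to the total delay, so the backlog at time $t$ is $o(t)$. Take $r=\delta/4$, so that $\kappa=1/2$ and $\theta\le1/2$. By Lemma~\ref{lem:budget}, far transfers have long-run rate at most $\epsilon N$, and leg length accumulates at rate at most $4\epsilon N$.

Let $D$ be any number larger than twice the mean delay. It suffices to prove the bound for $D$. Call data \emph{good} if it is near and its delay is at most $D$. By Markov's inequality, good data arrives at a long-run rate of at least $S/2-\epsilon N\ge N/8$.

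The short flows in (a) have total rate at most $N/16$. So good data of rate at least $N/16$ rides legs of total length at least $\sqrt K\delta/100\ge d/200$. By Lemma~\ref{lem:cargo}, a leg carries at most $D$ units of good data. Hence
\[
4\epsilon N\cdot D\ge\frac N{16}\cdot\frac d{200},
\]
and $D=\Omega(d/\epsilon)$. This proves (i) when $N\ge K^{2/3}$.

Now let $N<K^{2/3}$. Let $Z_{jw}$ be the volume of good data that arrives in $[wD,(w+1)D)$ and is carried by robot $j$. This data is both loaded and unloaded in $I_w=[wD,(w+2)D]$, so $Z_{jw}\le D$. The long-run average of $Z_{jw}$ over the pairs $(j,w)$ is at least $D/8$. Therefore $Z_{jw}\ge D/16$ for a long-run fraction of at least $1/16$ of the pairs.

One flow contributes at most $DN/(2K)$ to $Z_{jw}$. So for each such pair, the legs of robot $j$ within $I_w$ pass through both endpoints of at least $K/(8N)\ge K^{1/3}/8$ flows. By (b), these legs have total length
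\[
\Omega\big(K\delta/N^{3/4}\big)=\Omega\big(d\sqrt K/N^{3/4}\big).
\]
A leg lies in at most two of the intervals $I_w$. It follows that
\[
2\cdot4\epsilon N\cdot D\ge\frac N{16}\,\Omega\big(d\sqrt K/N^{3/4}\big),
\]
which completes (i).

(ii) Let $\lceil K/2\rceil$ heavy flows share the rate $(1-2\epsilon)N/2$ equally. Let the other $\lfloor K/2\rfloor\ge K/3$ flows, which we call light, share $\epsilon N/2$ equally. The load is $1-\epsilon$. Suppose that every delay is at most $D$. No data is delivered in the epoch in which it arrives, so $D\ge T$.

The heavy flows occupy at least $(1-2\epsilon)N$ robots on average, which leaves at most $2\epsilon N$ for the light ones. A light source is never unmatched for longer than $D$. It is therefore matched for a long-run fraction of at least $T/(T+D)\ge T/(2D)$ of the time. Thus $KT/(6D)\le2\epsilon N$.
\end{IEEEproof}

\begin{remark}
Assume the hypotheses of (i), and that $N\le K$ or $T\le d$. Then the least worst-case delay that epoch schedules can guarantee against $(\epsilon,0)$-admissible traffic is $\Theta(H/\epsilon)$, and TTMF attains this order. For $N\le K$ this combines (i) and (ii) with Theorem~\ref{thm:online}. For $N>K$ and $T\le d$ we have $KT/N\le d$, so (i) suffices. We do not claim that the dependence on $\sigma$ in Theorem~\ref{thm:online} is optimal.
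\end{remark}

\begin{remark}
The term $K^{2/3}$ in~\eqref{eq:upper} cannot be lowered in order. Take a grid with property (b), let $R$ vanish beyond $\delta/4$, and let $D=2d$. For any positive rates, some robot passes both endpoints of at least $K/N$ flows by time $2D$, on legs of total length at most $4D$. If $N\le K^{2/3}$, then (b) gives $K\delta/(20N^{3/4})\le8d\le16\sqrt K\delta$. Hence $N^*=\Omega(K^{2/3})$, however small $2S+\Phi$ is.
\end{remark}

\section{Conclusions}

Finite velocity and fixed epochs need not cost a ferrying network any throughput, if the scheduler may limit the amounts transferred. They cost a delay of order at most $H/\epsilon$, and this order is necessary under the conditions of Section~\ref{sec:lower}. In the large-network, short-range regime of Remark~\ref{rem:sharp}, a deadline costs $(1+o(1))\Phi$ additional robots. Several questions remain. One is whether this exact constant can be reached with bursty traffic or under the epoch rule. Another is the best delay when the radio range spans many nodes. Both of our constructions are centralized, so the question of distributed control raised in~\cite{wgk} is not addressed here.

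\end{document}
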